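# BLIND SPECTRUM CARTOGRAPHY FROM FEW BITS: THE MINIMAX RATE FOR HÖLDER RADIO MAPS, ATTAINED IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectrum cartography (SC) estimates received power over space and frequency from sparse sensors. Quantized feedback is known to suffice even when the emitters' spectra are unknown, but the amount of feedback required has remained open. This work determines it for planar maps with $K$ frequency bins and $2\le R\le K$ emitters whose log-power is Hölder continuous of order $s<1$. Each of $N$ sensors sends one $B$-bit message, without interaction, and may suffer Gaussian log-domain noise of standard deviation at most 2. Once the total feedback exceeds $K$ by a logarithmic factor, we find the minimax log-domain mean squared error up to constants that depend only on the smoothness parameters. It has three terms, due to sensors, bits and unknown spectra. A periodic quantizer and a polynomial-time decoder attain it. For noise-free sensors under log-normal shadowing, $R$ bits per sensor give an asymptotic error of order $N^{-1/2}$, with a constant independent of $K$ and the spectra. Full-precision feedback cannot improve this order in general.

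***Index Terms*—** Radio maps, spectrum cartography, limited feedback, minimax rate, log-normal shadowing.

## 1. INTRODUCTION

Spectrum cartography (SC) builds a map of radio power over space and frequency from measurements at a few locations. The problem is ill-posed, and provable methods exploit the fact that a few emitters generate the whole map [1, 2].

Sensors report over limited links. Romero et al. [5] treated quantized reports when the emitters' spectra are known. Timilsina, Shrestha and Fu [3, 4] removed this assumption. They quantize every frequency bin after Gaussian dithering, and bound the error of a maximum likelihood estimator (MLE) under a deep generative prior.

That result leaves the central design questions open. How many bits does a given accuracy require? Must a sensor report on all $K$ bins when there are only $R$ emitters, if nobody knows their spectra? What does this blindness cost, and can an efficient algorithm reach the limit?

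In this work, we answer these questions for Hölder maps and non-interactive feedback, up to constant factors. The lower bounds hold for all encoders and all sensor placements chosen independently of the map. The upper bound uses random sensors, one-bit periodic measurements and semidefinite programs. No identifiability, incoherence or separability assumption is made on the emitters, and the dynamic range affects only a logarithmic threshold on the total feedback. We also treat the log-normal shadowing model from which the generative priors in [2, 3] are trained. There, with noise-free sensors and large $N$, no learned prior can improve the order of our error uniformly over the spectra.

## 2. PROBLEM STATEMENT AND BACKGROUND

We use the model of [1–5] on the unit square:
$$
X(x,k)=\sum_{r=1}^R S_r(x)c_r(k),\qquad M(x,k)=\log\big(a+X(x,k)\big). \tag{1}
$$
Here $S_r\ge0$ is the spatial loss field of emitter $r$, $c_r\in\mathbb R_+^K$ is its spectrum, and $a$ is an offset. Write $M(x)\in\mathbb R^K$ for the log-spectrum at $x$. For $0<s<1$ and $L,T\ge1$, let $\mathcal M$ be the class of maps (1) with $a=1$, $M\le T$ and
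$$
|M(x,k)-M(y,k)|\le L\|x-y\|_\infty^s\quad\text{for all }x,y,k. \tag{2}
$$
Condition (2) holds, whatever the spectra, if every $\log S_r$ satisfies it. The number $T$ is proportional to the dynamic range in decibels.

Sensor $n$, at location $x_n$, observes
$$
W_n=M(x_n)+\sigma Z_n,\qquad Z_n\sim\mathcal N(0,I_K)\ \text{independent},\qquad 0\le\sigma\le2 .
$$
The case $\sigma=0$ describes exact sensors. A positive $\sigma$ describes measurement noise, or the undisclosed dither of [3].

A *protocol* chooses the locations independently of the map. Each sensor sends $B$ bits that depend on its own $W_n$, the locations and shared randomness. The fusion center knows the locations and the shared randomness, and outputs $\widehat M$. As in the evaluation of [3], error is measured in the log domain. The *risk* is
$$
\mathbb E\int\|\widehat M(x)-M(x)\|^2dx,\qquad \|v\|^2=\langle v,v\rangle,\quad \langle v,w\rangle=\frac1K\sum_kv_kw_k .
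$$
Throughout, we put
$$
b=\min\{B,K\},\qquad F=Nb,\qquad \rho(m)=m^{-s}+(\sigma^2/m)^{s/(1+s)} .
$$

### 2.1. Provable SC using Full-Precision Measurements

Recovery guarantees exist for block-term tensors [1], generative networks [2] and diffusion priors [7]. Interpolation bounds for free-space propagation appear in [8], and exact worst-case risks for a graph relaxation of a single channel gain map appear in [9]. These results do not address a feedback budget.

### 2.2. SC Methods using Quantized Data

The closest works are [3, 4] and their extension to untrained priors [6]. The bound in [3] is of order $N^{-1/2}$ plus a representation error. It concerns a global optimum of a nonconvex criterion, needs at least $K$ bits per sensor, and has constants that depend on the dynamic range. Its model class differs from ours, so the two bounds are not comparable term by term.

One-bit estimation of scalar fields was studied with random thresholds [11] and for bandlimited fields [12]. Distributed nonparametric estimation of scalar functions is treated in [13–15]. Non-adaptive one-bit protocols for mean estimation are given in [16–18]. To our knowledge, none of these results covers a vector field with unknown low-rank structure.

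Several of our tools are borrowed. Periodic one-bit quantization is due to Boufounos [19], and demodulating it against a sinusoid follows [20]. Coarse-to-fine decoding of non-adaptive bits appears in [16, 17]. Relaxing a projector to a positive semidefinite matrix is standard in subspace fitting [21]. Our information inequality is of the type developed in [22, 23]. The new elements are the rate itself, the hard instances that produce it, and a decoder that learns the spectra and the map together without logarithmic loss.

## 3. PROPOSED APPROACH

Below, $C$ and $c$ are positive absolute constants unless stated otherwise, and $\lesssim$ hides factors that depend only on $s$. A centered vector $\xi$ is *$\varsigma$-sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\varsigma^2\|v\|^2/2}$ for all $v$. Matrices are written in coordinates orthonormal for $\langle\cdot,\cdot\rangle$.

### 3.1. Phase Quantization

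A sensor with *period* $\Delta$ and observation $W$ sends
$$
y_l=\operatorname{sign}\cos\big(g_l^\top W/\Delta+U_l\big),\qquad l=1,\dots,b,
$$
where $g_l\sim\mathcal N(0,I_K/K)$ and $U_l\sim\mathrm{Unif}[0,2\pi)$ are independent and shared. The fusion center demodulates these bits against a guess $m\in\mathbb R^K$:
$$
z_l=\frac\pi2\,y_l\,e^{-\mathrm i(g_l^\top m/\Delta+U_l)},\qquad D=\frac{K\Delta}{b}\sum_{l=1}^b g_l\operatorname{Im}z_l .
$$
The real part of $z_l$ tests the guess, and $D$ corrects it.

**Lemma 1.** *For a sensor at $x$, let $w=M(x)-m$, $\vartheta=\sigma^2/(K\Delta^2)$ and*
$$
\kappa(w)=(1+\vartheta)^{-K/2}\exp\Big(-\frac{\|w\|^2}{2\Delta^2(1+\vartheta)}\Big).
$$
*Then $\mathbb E\operatorname{Re}z_l=\kappa(w)$ and $\mathbb ED=\kappa(w)w/(1+\vartheta)$. If $\Delta\ge\sigma$, then $D-\mathbb ED$ is $(C\Delta/\sqrt b)$-sub-Gaussian.*

### 3.2. Algorithm Design

The sensor locations are i.i.d. uniform. A *cell* of level $j$ is a dyadic square of side $2^{-j}$. Fix a small absolute constant $\eta\le0.01$, and put
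$$
\varepsilon_j=2L2^{-js},\qquad \delta_j=\max\{\varepsilon_j,\sigma\}.
$$
Let $j_*$ be the first level with $\varepsilon_j\le\eta/2$. Its cells are called *patches*, and their number $P=4^{j_*}$ is of order $L^{2/s}$. The final level $J$ satisfies $4^J\le c_2N$. The constants $c_1,c_2,c_3$ are small and depend only on $s$.

**Initialization.** Each of $\lfloor N/2\rfloor$ sensors picks $b$ distinct bins at random. For each bin it sends one scalar phase bit, as in Section 3.1 with $K=\Delta=1$. For each patch and bin $k$, let $t_k$ be the guess in $(\eta/4)\mathbb Z\cap[-T-1,T+1]$ that maximizes the sum of $\operatorname{Re}z$ over the relevant bits. If $J\le j_*$, output $t$.

On each patch, the normalized map
$$
u(x)=\exp(M(x)-t)
$$
lies in a subspace $V$ of dimension at most $R'=R+1$, by (1). With high probability it also lies in the box $\mathcal B=[e^{-\eta},e^\eta]^K$. This step removes the dynamic range.

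**Sensor allocation.** Let $j_0$ be the largest $j\in(j_*,J]$ with $\varepsilon_j\ge\sigma$ and $4^j\le c_3F/K$, or $j_*$ if there is none. Let $j_1$ be the smallest $j\in(j_*,J]$ with $\varepsilon_j\le\sigma$, or $J$ if there is none. Put $\gamma=\min\{s,1-s\}$ and
$$
p_j=c_1\big(2^{-\gamma(J-j)}+2^{-\gamma|j-j_0|}\big),\qquad \mu_j=\lfloor p_jN\rfloor4^{-j},
$$
with $c_1$ such that $\sum_{j\le J}p_j\le1/6$. Each level $j\in(j_*,J]$ receives three fresh groups of $\lfloor p_jN\rfloor$ sensors. The test group uses period $100\delta_j$. Groups 1 and 2 use period $\Delta_j=1000\delta_j/\sqrt\eta$. All periods are fixed in advance.

**Subspace step.** Given a matrix $\widetilde{\mathbf U}$ and a tolerance $\tau$, solve the convex program
$$
\begin{aligned}
\min_{\Pi,\Theta,\mathbf E,\mathbf G}\quad& R'\|\mathbf G\|_{\rm op}^2+\|\mathbf E\|_{\rm F}^2\\
\text{s.t.}\quad&\widetilde{\mathbf U}(I-\Pi)=\Theta+\mathbf E+\mathbf G,\quad \max_i\|\Theta_{i,:}\|\le\tau,\\
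&0\preceq\Pi\preceq I,\quad \operatorname{tr}\Pi\le R'.
\end{aligned}\tag{3}
$$
Return the span $\widehat V$ of the eigenvectors of $\Pi$ with eigenvalues above $1/2$. The variables $\Theta$, $\mathbf E$ and $\mathbf G$ absorb small bias in all rows, large bias in a few rows, and noise, respectively.

**Algorithm 1.** Make every patch active, with $\hat u=\mathbf 1$. For $j=j_*+1,\dots,J$, each child $Q$ of an active cell inherits its parent's estimate $\hat u_Q^-$ and uses the guess $t+\log\hat u_Q^-$.

1. *Freeze* $Q$ if one of the three groups has fewer than $\mu_j/2$ sensors in $Q$. If $j\le j_1$, also freeze $Q$ if the average of $\operatorname{Re}z_1$ over its test sensors is below $1/2$. A frozen cell keeps $\hat u_Q^-$ as its final estimate. The other cells are *active*.
2. If $j\le j_1$, set the *anchor* $\bar u_Q=\hat u_Q^-$. Otherwise inherit the parent's anchor.
3. For $i=1,2$, let $\tilde u_Q^{(i)}$ be $\hat u_Q^-$ plus the average of $D$ over the sensors of group $i$ in $Q$.
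4. If $j\le j_0$, set $\widehat V=\mathbb R^K$. Otherwise, in each patch, obtain $\widehat V$ from (3) with $\tau=2\varepsilon_j$ and with rows $\tilde u_Q^{(1)}$, $Q$ active.
5. Project $\tilde u_Q^{(2)}$ onto $\widehat V$. Project the result onto $\mathcal B\cap\{v:\|v-\bar u_Q\|\le500\delta_j\}$ to obtain $\hat u_Q$.

Output $\widehat M=t+\log\hat u$.

We also use two variants of Step 4. The *informed* variant takes $\widehat V=V$ at every level, which is possible if the fusion center knows the spectra. The *unstructured* variant takes $\widehat V=\mathbb R^K$ at every level. There are $O(N)$ cells in total, and inverse-polynomial accuracy in (3) suffices. The running time is therefore polynomial in $N$, $K$ and $T$.

### 3.3. Performance Characterization

**Theorem 1.** *Let $0<s<1$, $L,T\ge1$, $0\le\sigma\le2$ and $2\le R\le K$. Suppose that $F\ge C(s)L^{2/s}K\log(2FT)$.*

*(a) The minimax risk over $\mathcal M$, among all protocols, is of order*
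$$
N^{-s}+\rho(F/R)+\min\Big\{\frac{RK}{F}\Big[\sigma^2+\Big(\frac KF\Big)^{s}\Big],\ \rho(F/K)\Big\}. \tag{4}
$$

*(b) If the fusion center is told the spectra, the minimax risk is of order $N^{-s}+\rho(F/R)$.*

*The constants in the lower bounds depend only on $s$. Those in the upper bounds are at most $C(s)L^{2+2/s}$. Algorithm 1 or one of its variants attains the upper bounds in polynomial time, given the parameters above.*

The theorem has three consequences within its range.

**Bits per emitter, not per bin.** Let $\sigma=0$ and $B=R$. Then (4) is of order $N^{-s}$ as soon as $N\ge K(K/R)^s$. This is also the order with unquantized reports and known spectra. One-bit sensors reach the same error with $R$ times as many sensors.

**The price of blindness is polynomial.** The third term in (4) is the cost of not knowing the spectra. For $\sigma=0$, pushing it below $\epsilon\le R^{-s}$ takes order $K(R/\epsilon)^{1/(1+s)}$ bits, although the spectra consist of only $RK$ numbers. The reason is that a small region can reveal a new pattern across all $K$ bins, and only the sensors inside that region can report it.

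**Undisclosed dither changes the exponent.** The quantizer of [3] is a protocol with $\sigma>0$. Its worst-case risk over $\mathcal M$ is therefore at least of order $(\sigma^2R/NK)^{s/(1+s)}$, for any decoder and any number of levels. At $s=1/2$ this decays as $N^{-1/3}$, whereas undithered sensors sending one phase bit each achieve $N^{-1/2}$.

The next result concerns log-normal shadowing [10], whose sample paths just fail (2) at $s=1/2$. Let $\log S_r=\ell_r+\zeta_r$. The path losses $\ell_r$ are fixed Lipschitz functions, so they are regularized at the emitters. The $\zeta_r$ are independent centered Gaussian fields with covariance $\omega^2e^{-\|x-y\|_2/X_c}$. The risk now includes the expectation over the $\zeta_r$.

**Theorem 2.** *Let $\sigma=0$ and $a=0$, and fix $B\ge1$ and $1\le R\le K$. There is a polynomial-time protocol, depending only on $N,B,K,R$, such that for all fixed path losses and all fixed spectra with $\sum_rc_r(k)>0$ for every $k$,*
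$$
\limsup_{N\to\infty}\sqrt N\cdot\mathrm{risk}\le C\sqrt{\max\{1,R/B\}} .
$$
*Conversely, suppose that the spectra are the indicators of $R$ equal disjoint bands. Then, for $N\ge R$, every protocol has risk at least $c\sqrt{\max\{1,R/B\}/N}$, even if the spectra and path losses are known. Here $C$ and $c$ depend only on $\omega$ and $X_c$.*

## 4. PROOFS

We use three standard facts, which follow from the definition and the net argument of [24, Ch. 4]. If $\xi\in\mathbb R^K$ is $\varsigma$-sub-Gaussian, then
$$
\mathbb E\|\mathrm{Proj}_V\xi\|^2\le\varsigma^2\dim V,\qquad \mathbb E\big(\|\xi\|-C\varsigma\sqrt K\big)_+^2\le C\varsigma^2 . \tag{5}
$$
If $\Xi$ has $m$ independent $\varsigma$-sub-Gaussian rows, then
$$
\mathbb E\|\Xi\|_{\rm op}^2\le C\varsigma^2(m+K). \tag{6}
$$

### 4.1. The Quantizer and the Subspace Step

*Proof of Lemma 1.* The first harmonic of $\operatorname{sign}\cos\theta$ is $(2/\pi)(e^{\mathrm i\theta}+e^{-\mathrm i\theta})$. Hence the mean of $z_l$ over $U_l$ is $\exp(\mathrm ig_l^\top v/\Delta)$, where $v=w+\sigma Z$. Since $g_l^\top v\sim\mathcal N(0,\|v\|^2)$ given $Z$, Gaussian integration by parts yields
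$$
\mathbb E[\operatorname{Re}z_l\mid Z]=e^{-\|v\|^2/2\Delta^2},\qquad \mathbb E[D\mid Z]=f(v):=v\,e^{-\|v\|^2/2\Delta^2}.
$$
Averaging the first expression over $Z$ gives $\kappa(w)$. The second is $-\Delta^2$ times the gradient of the first, so its average is $-\Delta^2\nabla\kappa(w)=\kappa(w)w/(1+\vartheta)$.

For a unit vector $e$, we have $|\langle e,K\Delta g_l\operatorname{Im}z_l\rangle|\le\frac\pi2\Delta|e^\top g_l|$, and $e^\top g_l\sim\mathcal N(0,1)$. So, given $Z$, the vector $D-f(v)$ is $(C\Delta/\sqrt b)$-sub-Gaussian. The map $f$ is 1-Lipschitz, as its Jacobian has eigenvalues in $[-1,1]$. By Gaussian concentration, $f(v)-\mathbb Ef(v)$ is $(\sigma/\sqrt K)$-sub-Gaussian, and $\sigma/\sqrt K\le\Delta/\sqrt b$. Multiplying the two bounds on the moment generating functions completes the proof. ∎

**Lemma 2.** *Let $\widetilde{\mathbf U}$ have rows $u_i+\beta_i+\xi_i$, where $u_i\in V$, $\dim V\le R'$ and $\|\beta_i\|\le\tau+f_i$ with $f_i\ge0$. Let $\Xi$ have rows $\xi_i$. Then (3) returns a subspace with $\dim\widehat V\le2R'$ and*
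$$
\sum_i\big(\operatorname{dist}(u_i,\widehat V)-4\tau\big)_+^2\le64\Big(R'\|\Xi\|_{\rm op}^2+\sum_if_i^2\Big).
$$

*Proof.* The dimension bound follows from $\operatorname{tr}\Pi\le R'$. Let $\nu^2$ be the quantity in the last parentheses. Split the bias matrix as $\mathbf B'+\mathbf B''$, with row norms at most $\tau$ and $f_i$, respectively. Taking $\Pi=\mathrm{Proj}_V$ shows that the optimal value of (3) is at most $\nu^2$. At an optimum, the matrix $\mathbf U$ with rows $u_i$ satisfies
$$
\mathbf U(I-\Pi)=[\Theta-\mathbf B'(I-\Pi)]+[\mathbf E-\mathbf B''(I-\Pi)]+[\mathbf G-\Xi(I-\Pi)].
$$
Multiply on the right by the projector onto the row space of the left side, which has rank at most $R'$. The left side does not change. The first bracket then has rows of norm at most $2\tau$, and each of the other two has Frobenius norm at most $2\nu$. Hence
$$
\sum_i(\|(I-\Pi)u_i\|-2\tau)_+^2\le16\nu^2 .
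$$
Finally, $\operatorname{dist}(u,\widehat V)\le2\|(I-\Pi)u\|$ by the definition of $\widehat V$. ∎

### 4.2. Analysis of Algorithm 1

To cover both theorems, we allow a map to violate (2) on some cells. Define
$$
o_Q=2\sup_{x,y\in Q}\|M(x)-M(y)\|,\qquad \psi_j=4^{-j}\sum_{Q\text{ of level }j}(o_Q-\varepsilon_j)_+^2 .
$$

**Proposition 1.** *Suppose that $F\ge C(s)PK\log(2FT)$ and $4^J\le c_2N$. Let $M$ be a continuous map of the form (1), with $a\ge0$ and $|M|\le T$, whose coordinates oscillate by at most $\eta/4$ on each patch. Then the risk of Algorithm 1 is $\lesssim\mathcal E$, where*
$$
\mathcal E=\varepsilon_J^2+\frac{\delta_J^2R4^J}{F}+\frac{PRK}{F}\Big[\sigma^2+L^2\Big(\frac KF\Big)^s\Big]+\sum_{j_*<j\le J}\psi_j .
$$
*For the informed variant, the third term can be dropped. For the unstructured variant, it can be dropped after replacing $R$ by $K$ in the second term.*

*Proof.* **Step 0: initialization.** Fix a patch and a bin. The number of bits reported for them is binomial with mean at least $cF/(KP)$, and these bits come from distinct sensors. Some grid point is within $\eta/4$ of all values of $M(\cdot,k)$ on the patch. A grid point more than $\eta$ away from one of these values is more than $3\eta/4$ away from all of them. By Lemma 1 and $\sigma\le2$, the expected score of each bit is larger at the former point than at the latter by at least $c\eta^2$.

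The Chernoff and Hoeffding inequalities and a union bound now show that $|M(x,k)-t_k|\le\eta$ for all $x,k$, except with probability $(2FT)^{-3}$. Since $|\widehat M|\le T+2$ always, the exceptional event contributes $O(1/F)\lesssim\mathcal E$. We condition on a successful initialization. If $J\le j_*$, the loss is at most $\eta^2\lesssim\varepsilon_J^2$, so assume $J>j_*$.

For $u,\hat u\in\mathcal B$, the mean value theorem gives
$$
\|(\log u-\log\hat u)-(u-\hat u)\|\le2\eta\|u-\hat u\|. \tag{7}
$$
It therefore suffices to bound the error in $u$. Also, $u$ oscillates by at most $o_Q$ on $Q$.

**Step 1: a potential.** Define the errors before and after the update, and the potential:
$$
e_Q=\sup_{x\in Q}\|u(x)-\hat u_Q^-\|,\qquad E_Q=\sup_{x\in Q}\|u(x)-\hat u_Q\|,
$$
$$
\Phi_j=4^{-j}\sum_{Q\text{ active at level }j}(E_Q-12\varepsilon_j)_+^2 .
$$
We have $\Phi_{j_*}=0$, because $E_Q\le2\eta\le8\varepsilon_{j_*}$ there. Put $\chi_Q=(e_Q-24\varepsilon_j)_+$. Since $\varepsilon_{j-1}\le2\varepsilon_j$, summing over the children of active cells gives $4^{-j}\sum\chi_Q^2\le\Phi_{j-1}$.

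For an active $Q$, let $\alpha_Q=e_{Q'}$, where $Q'\supseteq Q$ is the cell of level $\min\{j,j_1\}$. This bounds the error of the anchor. Call $Q$ *spoiled* if $\alpha_Q>500\delta_j$, and put
$$
\Gamma_j=4^{-j}\sum_{Q\text{ spoiled}}\alpha_Q^2 .
$$
Since $\delta_j$ is constant for $j_1\le j\le J$, we have $\Gamma_j\le\Gamma_{j_1}$ for these $j$. Both $\hat u_Q^-$ and $\hat u_Q$ are within $500\delta_j$ of the anchor. Thus $e_Q,E_Q\le1000\delta_j$ if $Q$ is not spoiled, and $e_Q,E_Q\le2\alpha_Q$ if it is.

**Step 2: freezing.** Condition on the earlier levels. By Chebyshev's inequality, a cell lacks sensors with probability at most $C/\mu_j$. For $j\le j_1$, consider three cases for the test.

- If $e_Q\le48\varepsilon_j$, then (7) gives $\|w\|\le49\delta_j$ at every test sensor, so $\kappa(w)\ge3/4$. The cell is frozen with probability at most $C/\mu_j$.
- If $e_Q>500\delta_j$ and $o_Q\le e_Q/2$, then $\|w\|\ge245\delta_j$ at every test sensor, so $\kappa(w)\le1/4$. The cell stays active with probability at most $C/\mu_j$.
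- If $e_Q>500\delta_j$ and $o_Q>e_Q/2$, then $e_Q\le4(o_Q-\varepsilon_j)$.

Moreover, $e_Q\le2\chi_Q$ whenever $e_Q>48\varepsilon_j$. Let $H_j=4^{-j}\sum e_Q^2$, summed over the cells frozen at level $j$. We obtain, for $j\le j_1$,
$$
\mathbb E\Gamma_j\le\frac C{\mu_j}\mathbb E\Phi_{j-1}+16\psi_j,\qquad \mathbb EH_j\le\frac{C\varepsilon_j^2}{\mu_j}+4\,\mathbb E\Phi_{j-1}. \tag{8}
$$
For $j>j_1$, only a lack of sensors causes freezing, so
$$
\mathbb EH_j\le C(\varepsilon_j^2+\mathbb E\Phi_{j-1})/\mu_j . \tag{9}
$$

**Step 3: bias and noise.** Condition further on the locations and test messages of level $j$. Let $u_Q$ be the value of $u$ at the center of an active cell $Q$. By Lemma 1,
$$
\tilde u_Q^{(i)}=u_Q+\beta_Q^{(i)}+\xi_Q^{(i)},
$$
where the $\beta_Q^{(i)}$ are deterministic. The $\xi_Q^{(i)}$ are independent and $\varsigma_j$-sub-Gaussian, with $\varsigma_j^2=C\Delta_j^2/(b\mu_j)$.

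A sensor at $x$ has $\mathbb ED=\kappa'w$, where $w=\log u(x)-\log\hat u_Q^-$, $\kappa'\in[0,1]$ and
$$
1-\kappa'\le(3\sigma^2+\|w\|^2)/(2\Delta_j^2).
$$
If $Q$ is not spoiled, the right side is at most $\eta$. Then (7) gives
$$
\|\kappa'w-(u(x)-\hat u_Q^-)\|\le4\eta e_Q\le\varepsilon_j+4\eta\chi_Q .
$$
If $Q$ is spoiled, the same norm is at most $3e_Q\le6\alpha_Q$. Adding $\|u(x)-u_Q\|\le o_Q$, we find $\|\beta_Q^{(i)}\|\le2\varepsilon_j+f_Q$, where
$$
f_Q=4\eta\chi_Q+(o_Q-\varepsilon_j)_++6\alpha_Q\mathbb 1\{Q\text{ spoiled}\}.
$$
In particular,
$$
4^{-j}\sum_Qf_Q^2\le C(\eta^2\Phi_{j-1}+\psi_j+\Gamma_j). \tag{10}
$$

**Step 4: contraction.** If $Q$ is not spoiled, then $u_Q$ belongs to the convex set in Step 5 of the algorithm. The last projection therefore does not increase the distance to $u_Q$, and
$$
E_Q\le o_Q+\operatorname{dist}(u_Q,\widehat V)+\|\beta_Q^{(2)}\|+\|\mathrm{Proj}_{\widehat V}\xi_Q^{(2)}\| .
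$$
If $Q$ is spoiled, then $E_Q\le f_Q$. In both cases,
$$
(E_Q-12\varepsilon_j)_+\le2f_Q+\big(\operatorname{dist}(u_Q,\widehat V)-8\varepsilon_j\big)_++\big(\|\mathrm{Proj}_{\widehat V}\xi_Q^{(2)}\|-\varepsilon_j\big)_+ . \tag{11}
$$

For $j\le j_0$, the middle term vanishes. Also,
$$
K\varsigma_j^2\lesssim\varepsilon_j^2K4^j/(p_jF)\lesssim c_3\varepsilon_j^2 .
$$
For small $c_3$, the second bound in (5) shows that the last term of (11) has second moment at most $C\varsigma_j^2$.

For $j>j_0$, apply Lemma 2 and (6) in each patch to bound the middle term. Since $\widehat V$ is independent of group 2, the last term has second moment at most $2R'\varsigma_j^2$.

Square (11), sum over $Q$ and use (10). This gives
$$
\mathbb E\Phi_j\le C\big(\eta^2\mathbb E\Phi_{j-1}+\psi_j+\mathbb E\Gamma_j\big)+C'v_j,\qquad v_j=\frac{\delta_j^2R\,(4^j+PK\,\mathbb 1\{j>j_0\})}{p_jF},
$$
where $C$ does not depend on $\eta$. Fix $\eta$ so that $C\eta^2\le1/8$. Next, note that
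$$
\mu_j\ge\frac{c_1}{2c_2}\,2^{(2-\gamma)(J-j)} \tag{12}
$$
for small $c_2$. Decreasing $c_2$ further and using (8), we obtain
$$
\mathbb E\Phi_j\le\tfrac14\mathbb E\Phi_{j-1}+C\big(v_j+\psi_j+\mathbb 1\{j>j_1\}\mathbb E\Gamma_{j_1}\big). \tag{13}
$$

**Step 5: summation.** We have $\delta_j^2\le2^{2s(J-j)}\delta_J^2$ and $\gamma<\min\{2s,2-2s\}$. The two parts of $p_j$ therefore give
$$
\sum_j\frac{\delta_j^24^j}{p_j}\lesssim\delta_J^24^J,\qquad \sum_{j_0<j\le J}\frac{\varepsilon_j^2}{p_j}\lesssim\sigma^2+L^2(K/F)^s .
$$
The second estimate uses the fact that level $j_0+1$, if present, violates one of the two conditions defining $j_0$.

Since $\delta_j=\varepsilon_j$ for $j<j_1$, it follows that $\sum_{j<j_1}v_j\lesssim\mathcal E$. For every $j$, we also have $v_j\lesssim2^{\gamma(J-j)}\mathcal E$. Summing (13) over $j<j_1$, then using (8), and then inducting on $j$, we get
$$
\sum_{j<j_1}\mathbb E\Phi_j\lesssim\mathcal E,\qquad \mathbb E\Gamma_{j_1}\lesssim\mathcal E,\qquad \mathbb E\Phi_j\lesssim2^{\gamma(J-j)}\mathcal E .
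$$
The total loss is at most $C(\varepsilon_J^2+\Phi_J+\sum_jH_j)$. By (8), (9) and (12), its expectation is $\lesssim\mathcal E$.

In both variants, the middle term of (11) vanishes. The first bound in (5) then lets us take $v_j=\delta_j^2(\dim\widehat V)4^j/(p_jF)$, and the rest of the proof is unchanged. ∎

*Proof of the upper bounds in Theorem 1.* For $M\in\mathcal M$, the patch condition holds and every $\psi_j$ is zero. Take the largest integer $J$ with
$$
4^J\le\min\big\{c_2N,\ F/R,\ (F/(\sigma^2R))^{1/(1+s)}\big\}.
$$
The first two terms of $\mathcal E$ are then $\lesssim L^2(N^{-s}+\rho(F/R))$. This proves (b), and it proves (a) with the first entry of the minimum. The unstructured variant, with $K$ in place of $R$ in the choice of $J$, has risk $\lesssim L^2(N^{-s}+\rho(F/K))$. This gives the second entry. ∎

### 4.3. Lower Bounds

Information is measured in nats.

**Lemma 3.** *Let $A$ be uniform on $\{0,1\}^d$, and let $Y$ be a possibly randomized $B$-bit function of $W=hA+\sigma Z$, where $Z\sim\mathcal N(0,I_d)$. Then*
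$$
I(A;Y)\le\min\{d,B\}\min\{1,h^2/\sigma^2\},
$$
*where the last factor is read as 1 if $\sigma=0$.*

*Proof.* The bound $\min\{d,B\}$ is immediate, so let $\tau=h/\sigma\le1$. We have $I(A;Y)\le I(A;W)\le d\tau^2/8$. It remains to prove the bound $\tau^2B$.

Put $N_k=(W_k-h/2)/\sigma$ and $\phi=\tanh(\tau N_k/2)$, so that $\mathbb P(A_k=1\mid W_k)=(1+\phi)/2$. By symmetry,
$$
\mathbb Ee^{\lambda\phi}\le\mathbb E\cosh(\lambda\tau N_k/2)\le e^{\lambda^2\tau^2/4}.
$$
The variational formula for relative entropy gives $(\mathbb E_\nu\phi)^2\le\tau^2\mathrm{KL}(\nu\|\mathbb P_{W_k})$ for every law $\nu$. The divergence of $\mathrm{Bern}((1+m)/2)$ from $\mathrm{Bern}(1/2)$ is at most $m^2$. Hence $I(A_k;U)\le\tau^2I(W_k;U)$ for every Markov chain $A_k-W_k-U$. By independence of the coordinates,
$$
I(A;Y)\le\sum_kI(A_k;Y,W_{<k})\le\tau^2\sum_kI(W_k;Y,W_{<k})=\tau^2I(W;Y)\le\tau^2B .\qquad∎
$$

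*Proof of the lower bounds in Theorem 1.* Divide the square into $q$ equal squares, where $q$ is a perfect square. On each square $Q$, let $\varphi_Q(x)=\operatorname{dist}_\infty(x,\partial Q)^s$, extended by zero. Then
$$
\varphi_Q\le q^{-s/2},\qquad \int\varphi_Q^2\gtrsim q^{-1-s}.
$$
For a binary array $A$, set
$$
M(x,k)=\sum_Q\varphi_Q(x)A(Q,k),\qquad\text{that is,}\qquad X(x,k)=\sum_Q(e^{\varphi_Q(x)}-1)A(Q,k).
$$
Each $M(\cdot,k)$ is the $s$th power of a nonnegative 1-Lipschitz function, so (2) holds, and $M\le1$. Thus $M\in\mathcal M$ whenever $A$ has nonnegative rank at most $R$.

Call a square *light* if its expected number of sensors is at most $2N/q$. At least half of the squares are light. All information quantities below are conditional on the locations and the shared randomness.

By Fano's inequality, if the messages carry at most $d/4$ nats about $d$ independent uniform bits, then any estimate gets at least a tenth of the bits wrong on average. We apply this after rounding $\widehat M$ to the nearest hypothesis for each bit.

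**First ensemble.** Let $G=\lfloor R/2\rfloor$. Form $G$ groups of $\lfloor K/G\rfloor$ bins, which cover at least half of the bins. Let $g(k)$ be the group of bin $k$. Draw independent uniform bits $\theta(Q,g)$ and $v(k)$, and put
$$
A(Q,k)=\theta(Q,g(k))\oplus v(k),
$$
with $A=0$ on the unused bins. This array is realized by $2G\le R$ emitters. For $\iota\in\{0,1\}$, emitter $(g,\iota)$ is present on the squares with $\theta(Q,g)=\iota$. It occupies the bins of group $g$ with $v(k)\ne\iota$.

Reveal $v$, and hence the spectra, to the fusion center. Given $v$, messages from outside $Q$ are independent of $\theta(Q,\cdot)$ and of the messages from inside $Q$. The latter messages are independent given $\theta(Q,\cdot)$ and $v$. The row $A(Q,\cdot)$ is uniform on the used bins. So, by Lemma 3, a sensor in $Q$ with message $Y$ contributes at most
$$
I(\theta(Q,\cdot);Y\mid v)\le\min\{G,I(A(Q,\cdot);Y)\}\le\min\{G,\ b,\ bq^{-s}/\sigma^2\}.
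$$
For a light square, the total is at most $G/4$ if any one of the following holds:
$$
q\ge8N,\qquad q\ge8F/G,\qquad q^{1+s}\ge8F/(\sigma^2G).
$$
Take the smallest such perfect square. Each wrongly estimated $\theta(Q,g)$ costs $\gtrsim q^{-1-s}/G$, so the risk is $\gtrsim q^{-s}$. Since $F\ge R$ and $\sigma\le2$, we have $q^{-s}\gtrsim N^{-s}+\rho(F/R)$. This proves the lower bound in (b), and gives the first two terms in (a).

**Second ensemble.** Choose $\min\{R,\lceil q/2\rceil\}$ light squares. Give them independent uniform rows $A(Q,\cdot)\in\{0,1\}^K$, and set all other rows to zero. One emitter per chosen square realizes this array.

By Lemma 3, the messages carry at most $(2F/q)\min\{1,q^{-s}/\sigma^2\}$ nats about each chosen row. This is at most $K/4$ if $q\ge8F/K$ or $q^{1+s}\ge8F/(\sigma^2K)$. The smallest such perfect square has $q^{-s}\gtrsim\rho(F/K)$. Each wrong bit costs $\gtrsim q^{-1-s}/K$, so the risk is
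$$
\gtrsim\min\{q^{-s},Rq^{-1-s}\}\gtrsim\min\big\{\rho(F/K),\ R\,\rho(F/K)^{1+1/s}\big\}.
$$
Finally, $\rho(F/K)^{1+1/s}\ge\frac12(K/F)[\sigma^2+(K/F)^s]$. This gives the third term in (4). ∎

### 4.4. Log-Normal Shadowing

*Proof of Theorem 2.* Here constants may depend on $\omega$ and $X_c$.

**Upper bound.** Take the largest $J$ with $4^J\le\min\{c_2N,F/R\}$. Run Algorithm 1 with
$$
s=3/4,\qquad L=2^{J/4},\qquad T=\log N .
$$
Then $\varepsilon_J^2=4\cdot2^{-J}$ and $j_*=J/3+O(1)$, so $P=O(N^{1/3})$. The feedback condition of Proposition 1 holds for large $N$. The first two terms of $\mathcal E$ are $O(2^{-J})$, and the third is $o(N^{-1/2})$.

To bound $\psi_j$, let $Q$ have center $x$ and side $h$. Put
$$
D_r=\sup_{y\in Q}\big|\zeta_r(y)-\mathbb E[\zeta_r(y)\mid\zeta_r(x)]\big| .
$$
The process inside the supremum vanishes at $x$ and has increment variances at most $C\|y-y'\|_2$. By the tail form of Dudley's inequality [24, Ch. 8], $D_r$ has sub-Gaussian norm at most $C\sqrt h$. Hence $\|e^{D_r}-1\|_{L^8}\le C\sqrt h$.

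The weights $\pi_r=S_r(x)c_r(k)/X(x,k)$ sum to one and are independent of the $D_r$. Moreover,
$$
M(y,k)-M(x,k)=\log\sum_r\pi_r\,S_r(y)/S_r(x).
$$
Let $\Lambda$ bound the Lipschitz constants of the $\ell_r$. Using Jensen's inequality for the lower side, we get
$$
\sup_{y\in Q}|M(y,k)-M(x,k)|\le\sum_r\pi_r(e^{D_r}-1)+Ch\big(\Lambda+\max_r|\zeta_r(x)|\big). \tag{14}
$$
Condition on the weights and apply Minkowski's inequality. For large $N$ and all $j\ge j_*$, this gives $\|o_Q\|_{L^8}\le C2^{-j/2}$. The last term of (14) is of lower order, so $C$ does not depend on $R$, $K$, $\Lambda$ or the spectra. Therefore
$$
\mathbb E\psi_j\le\max_Q\mathbb E\,o_Q^8/\varepsilon_j^6\le C\,2^{-J}2^{-(J-j)/2},
$$
and $\sum_j\mathbb E\psi_j\le C2^{-J}$.

Patches have side $O(N^{-1/6})$. By (14) and Gaussian tail bounds, the probability that the patch condition or the bound $|M|\le T$ fails decays faster than any power of $N$. Since $|\widehat M|\le T+2$ and $\sup|M|$ has all moments, this event contributes $o(N^{-1/2})$ to the risk. Applying Proposition 1 conditionally on $M$ now gives risk at most $C2^{-J}+o(N^{-1/2})$. Since $K\ge R$, we have $2^{-J}\le C\sqrt{\max\{1,R/B\}/N}$.

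**Lower bound.** For equal disjoint bands, the risk is at least the average, over $r$, of the $L^2$ mean squared errors of estimates of $\zeta_r$. The spectral density of $\zeta_r$ is positive and decays like the inverse cube of the frequency. By Widom's theorem [25], the eigenvalues of its covariance operator on the square satisfy $\lambda_i\ge ci^{-3/2}$.

Conditioning on $N$ exact point values reduces this operator by a positive operator of rank at most $N$. So the risk is at least $\sum_{i>N}\lambda_i\ge cN^{-1/2}$.

Next, let $m=\lceil NB/R\rceil$. The first $m$ Karhunen–Loève coefficients of the $R$ fields are $Rm$ independent Gaussian variables with variances at least $\lambda_m$. The messages contain at most $Rm$ bits. By the Gaussian distortion-rate bound, the total squared error on these coefficients is at least $Rm\lambda_m/4$. Hence the risk is at least $m\lambda_m/4\ge c\sqrt{R/(NB)}$. ∎

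## 5. CONCLUSION

We determined the minimax risk of blind SC with non-interactive limited feedback, for planar Hölder maps of order $s<1$ under the conditions of Theorem 1. The rate separates the costs of sensors, bits and unknown spectra, and a polynomial-time decoder attains it. Under log-normal shadowing with noise-free sensors, one bit per emitter per sensor asymptotically attains the worst-case order of full-precision feedback.

The results assume that (1) holds exactly. Our constants are large and unoptimized, and we make no claim about performance at small $N$. Smoother maps, adaptation to unknown smoothness and the value of a downlink to the sensors remain open.
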